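# Finite-time information machine with finite memory: a $K^{-3/2}$ law for weak measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauer, Barato and Seifert compared two versions of a two-state information machine with symmetric measurement errors. One retains only the last measurement, the other retains all of them. We ask how much work this machine can extract with a memory of $K$ states. Optimizing over all memory update rules and finite-time protocols, we determine, up to constant factors, the fraction of the detector's channel capacity that is not converted into work. For measurement error $\epsilon$ and period $t\ge1$, in units of the inverse downhill rate, it is of order $t^{-1}\max\{K^{-3/2},(\theta/K)^{1/3},\theta^{1/2}\}$, where $\theta=\min\{1,t(1-2\epsilon)^2\}$. The constants are universal for $t\ge1$ and depend on $t$ for shorter periods. In particular, for $\epsilon\to1/2$ at fixed $t$ the optimal loss is of order $K^{-3/2}$, whereas a saturating counter loses at least order $1/K$. The optimal order is attained by a deterministic machine that steers its Bayesian posterior so that it takes only finitely many values.

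## 1. Introduction

A feedback controller can extract work from a single heat bath, up to the information gained in its measurements [1, 2]. For a given detector, the work per measurement is therefore bounded by the channel capacity. If each period has finite duration, part of the information is dissipated even under an optimal protocol [3, 4].

Bauer, Barato and Seifert [5] studied this situation for a two-state system with imperfect measurements. They compared a memory-less machine with one whose protocol depends on the whole measurement history, and found the largest gain for short periods and weak measurements, $\epsilon\approx1/2$. Bechhoefer [6] recast their model as a hidden Markov model, and Lathouwers and Bechhoefer [7] studied when the history changes the state estimate. For linear systems with Gaussian noise, optimal feedback is known when the memory is unrestricted [8, 9].

Restricted memories have been treated for single measurements [10, 11] and for ratchets reading a tape [12, 13]. Outside thermodynamics, Hellman and Cover [14] solved finite-state testing of a fixed hypothesis. Marzen and Crutchfield [15] gave upper bounds on the number of coarse-grained posteriors needed to predict an uncontrolled process. General lower bounds for finite-memory control have recently been obtained in [16]. To our knowledge, no sharp dependence on the memory size is known for the machine of [5].

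In this paper we determine this dependence up to constant factors. The problem differs from quantizing a given posterior, because the protocol controls the probability with which a period ends. By paying some dissipation, the machine can move its posterior to a value that it is able to store. For weak measurements, the loss of the best $K$-state machine is of order $K^{-3/2}$. At fixed small $1-2\epsilon$, this law crosses over to $K^{-1/3}$ and then saturates. The lower bound holds for arbitrary randomized memories. It rests on an inequality for the cost of confining a random walk to $K$ points of the real line.

Section 2 treats a single period and Sec. 3 defines the machines. The main result is stated in Sec. 4, its lower bound is derived in Sec. 5, and Sec. 6 concludes. The appendices contain the proofs of the upper bound and of the random walk inequality.

## 2. Two-state finite-time process

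### 2.1. Model

We use the model of [5], with $k_BT=1$. The system has states $x=\pm1$, both with energy zero immediately before and after a period of length $t$. A protocol is a bounded, piecewise continuous function $E_\tau$, $0\le\tau\le t$, giving the energy of state $-1$ minus that of state $+1$. Its sign specifies which level is lifted. The downhill rate is $1$ and the uphill rate is $e^{-|E_\tau|}$.

Let $p_\tau$ be the probability of state $-1$, and let $J_+$ and $J_-$ be the fluxes into and out of this state. Then
$$\dot p=J_+-J_-,\qquad \frac{J_+}{J_-}=\frac{1-p}{p}\,e^{-E},\qquad J_++J_-\le1. \tag{1}$$

We describe a distribution by its polarization $u=1-2p$, which is the mean of $x$. With $H$ the binary Shannon entropy, define
$$S(u)\equiv\ln2-H\Big(\frac{1-u}{2}\Big)=\sum_{n\ge1}\frac{u^{2n}}{2n(2n-1)}.$$
The series shows that, for $0\le\delta\le1$,
$$S''\ge1,\qquad u^2/2\le S(u)\le u^2\ln2,\qquad S(\delta u)\le u^2S(\delta). \tag{2}$$

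Suppose a period takes the polarization from $v$ to $u'$. By (1), the mean extracted work is
$$\int_0^tE_\tau\dot p_\tau\,d\tau=S(v)-S(u')-\Sigma,\qquad \Sigma\equiv\int_0^t(J_+-J_-)\ln\frac{J_+}{J_-}\,d\tau. \tag{3}$$

### 2.2. Entropy production

From $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$ and (1) we obtain
$$\Sigma\ge2\int_0^t\dot p^2\,d\tau\ge\frac{(v-u')^2}{2t}, \tag{4}$$
which is a case of the speed limit of [17].

Conversely, prescribe a smooth nondecreasing path $p_\tau$ along which $\min\{p,1-p-\dot p\}>0$. It is generated by the protocol with $J_-=\min\{p,1-p-\dot p\}$ and $J_+=J_-+\dot p$. This protocol has $E_\tau\ge0$ whenever $\dot p\le1-2p$. Since $\ln(1+z)\le z$,
$$\Sigma\le\int_0^t\frac{\dot p^2}{\min\{p,1-p-\dot p\}}\,d\tau. \tag{5}$$
Negative polarizations are treated by exchanging the two states.

## 3. Feedback driven machine with finite memory

### 3.1. Imperfect measurements and memory

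Just before period $i$ the system is in state $x_i$. A measurement returns $m_i=x_i$ with probability $1-\epsilon$ and $m_i=-x_i$ otherwise, where $0<\epsilon<1/2$. We write
$$\delta\equiv1-2\epsilon,\qquad C\equiv\ln2-H(\epsilon)=S(\delta),$$
so that $C$ is the channel capacity.

A *$K$-state machine* has a memory $k_i$ with at most $K$ values. After the measurement, $k_i$ is drawn from a fixed transition probability $P(k_i|k_{i-1},m_i)$. The machine then applies a protocol that depends only on $k_i$. Initially, $k_0$ is fixed and the two system states are equally probable. As in [5], no work is charged for operating the memory.

The pairs $(x_i,k_{i-1})$ form a finite Markov chain. Long-time averages of expectations therefore exist and equal expectations in a stationary distribution of this chain. We denote them by $\langle\cdot\rangle$ and write $\|Z\|=\langle Z^2\rangle^{1/2}$. With $W$ the average work per period, the *loss* of a machine is
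$$\mathcal L\equiv1-W/C.$$
Its infimum over all $K$-state machines is denoted by $\mathcal L_K(t,\epsilon)$.

### 3.2. Three sources of loss

In the stationary distribution, consider the conditional polarizations
$$u=\langle x_i|k_{i-1}\rangle,\qquad y=\langle x_i|k_{i-1},m_i\rangle,\qquad v=\langle x_i|k_i\rangle,\qquad u'=\langle x_{i+1}|k_i\rangle.$$
The variables $u$ and $u'$ have the same distribution, which has at most $K$ atoms. The update uses only $k_{i-1}$ and $m\equiv m_i$, so $v=\langle y|k_i\rangle$. Furthermore,
$$\langle m|k_{i-1}\rangle=\delta u,\qquad y=\frac{u+\delta m}{1+\delta um}. \tag{6}$$

The difference $\langle S(y)-S(u)\rangle$ is the mutual information between $x_i$ and $m_i$ given $k_{i-1}$. Evaluated from the entropy of $m_i$, it equals $C-\langle S(\delta u)\rangle$. Averaging (3) thus gives
$$C-W=\langle S(\delta u)\rangle+\langle S(y)-S(v)\rangle+\langle\Sigma\rangle. \tag{7}$$
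This is the usual entropy balance for feedback [2, 18], written for the present model. The first term arises because the measurement outcome is partly predictable. The second is the information forgotten in the memory update, and the third is dissipation.

### 3.3. Memory-less machine

The memory-less machine has $K=2$, $k_i=m_i$ and mirror-symmetric protocols, so that $|v|=\delta$. For $t\ge1$, let $\sqrt{p_\tau}$ grow linearly from $\sqrt\epsilon$ until the polarization is $\delta/t$ at time $t$. The total increase of $\sqrt p$ is at most $(1-\sqrt{1-\delta})/\sqrt2\le\delta/\sqrt2$. Hence $\dot p\le\delta/t\le1-2p$, and (5) gives $\Sigma\le2\delta^2/t\le4C/t$. By (2) and (3),
$$\mathcal L\le t^{-2}+4t^{-1}\le5/t. \tag{8}$$

### 3.4. Steering machine

We now construct a finite machine that forgets nothing about the current state. Let $\lambda\equiv\operatorname{artanh}\delta$. By (6), a measurement changes the polarization $\tanh(\lambda\xi)$ into $\tanh(\lambda(\xi+m))$. In the coordinate $\xi$, the posterior thus performs a random walk with unit steps. We use the protocol to keep this walk on a finite set.

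Fix integers $\ell\ge3$ and $R\ge6\ell$. The memory stores a number $\zeta$, initially zero, for which $\tanh(\lambda\zeta)$ is the polarization at the start of the period. Let $a=R-|\zeta|$ be its distance from the walls at $\pm R$. Define the target distance
$$b=\begin{cases}\sqrt{\lceil a^2\rceil+8}&\text{if }a<\ell+1\quad\text{(rule 1)},\\[2pt] a&\text{if }a\ge\ell+1\text{ is an integer}\quad\text{(rule 2)},\\[2pt] (\lfloor\ell a\rfloor+1)/\ell&\text{otherwise}\quad\text{(rule 3)}.\end{cases} \tag{9}$$
During the period, the polarization is moved linearly in time to $\tanh(\lambda\xi)$, where $\xi=\operatorname{sgn}(\zeta)(R-b)$. After the next measurement the memory is set to $\xi+m$.

Under rule 2 the machine holds the system in equilibrium and counts measurements. Rule 1 repels the posterior from the walls. Rule 3 returns it to the integers in small steps, all directed away from the nearer wall.

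In Appendix A we show that this machine has at most $4R+16\ell^2$ states and that
$$\mathcal L\le\lambda^2R^2+\frac{170}{tR\ell}\qquad\text{if }\lambda R\le1\text{ and }\lambda\le t/3. \tag{10}$$
For $t\ge1$ it lifts only the less probable level, as the optimized machine of [5] does.

## 4. Optimal loss and scaling regimes

Define
$$\bar t\equiv\max\{1,t\},\qquad\theta\equiv\min\{1,\bar t\delta^2\},\qquad\Phi\equiv\max\big\{K^{-3/2},\,(\theta/K)^{1/3},\,\theta^{1/2}\big\}.$$
Our main result is the following.

**Theorem.** *There is a universal constant $c$ such that, for the model of Secs. 2 and 3 and all $K\ge2$, $t>0$ and $0<\epsilon<1/2$,*
$$\frac{\Phi}{200\,\bar t}\le\mathcal L_K(t,\epsilon)\le\frac{c\,\Phi}{t}. \tag{11}$$
*The upper bound is achieved with a deterministic memory update.*

The upper bound follows from (8) and (10), as shown in Appendix B. The lower bound is proved in Sec. 5. For $t\ge1$ the two sides differ by a universal factor. For $t<1$ they differ by a factor that depends only on $t$.

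At fixed $t$ and $K$, the limit $\epsilon\to1/2$ gives $\Phi=K^{-3/2}$. The origin of this exponent is visible in (10). A counting range of length $R$ needs of order $R$ states, while a boundary layer of width $\ell$ needs of order $\ell^2$. Sharing the memory between them gives $R\sim K$ and $\ell\sim\sqrt K$.

For $t\ge1$ and $\theta\ll1$ there are three regimes.

| Number of states | Order of $t\,\mathcal L_K$ | Order of $R$ | Order of $\ell$ |
|---|---|---|---|
| $K\le\theta^{-2/7}$ | $K^{-3/2}$ | $K$ | $K^{1/2}$ |
| $\theta^{-2/7}\le K\le\theta^{-1/2}$ | $(\theta/K)^{1/3}$ | $\theta^{-1/3}K^{-1/6}$ | $K^{1/2}$ |
| $K\ge\theta^{-1/2}$ | $\theta^{1/2}$ | $\theta^{-1/4}$ | $\theta^{-1/4}$ |

In the second regime, a longer counting range would make the measurements too predictable. Additional states are spent on the boundary layer, and the range $R$ shrinks as the memory grows.

The last regime also describes unlimited memory. Consider any machine whose protocol is a function of the whole history, such as the optimized machine of [5]. Its first $N$ periods involve finitely many histories, so a finite machine can repeat them in blocks. At the start of each block, let a fair coin decide whether the labels $\pm1$ are exchanged. In its own labels, each block then starts from equal probabilities. The finite machine therefore reproduces the mean work of the first $N$ periods exactly.

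It follows that no history-dependent machine has a long-time loss below $\inf_K\mathcal L_K$. For $t\ge1$, this infimum is of order $\theta^{1/2}/t$. Of order $\theta^{-1/2}$ states are necessary and sufficient to come within a constant factor of it.

## 5. Second law inequality for finite memory

### 5.1. Confining a random walk

The lower bound in (11) sharpens the inequality $W\le C$. Its main ingredient is proved in Appendix C.

**Lemma.** *Let $\xi$ and $\xi'$ be real random variables with the same distribution, which has at most $K$ atoms. Let $s=\pm1$ be a fair coin independent of $\xi$. The dependence of $\xi'$ on $(\xi,s)$ is arbitrary. Suppose that $P(\xi\in I)\ge\rho(1+|I|)$ for some $\rho>0$ and some closed interval $I$ of length $|I|\ge0$. Then*
$$Q\equiv\big\langle(\xi+s-\xi')^2\big\rangle\ge\frac{\rho}{6\sqrt{2K}}. \tag{12}$$

Taking $I$ to be the heaviest atom and $\rho=1/K$ gives
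$$Q\ge\frac{1}{6\sqrt2\,K^{3/2}}. \tag{13}$$
In other words, one random walk step moves every $K$-atom distribution by a squared Wasserstein distance of at least this size.

### 5.2. Lower bound on the loss

Consider any $K$-state machine and set $\Lambda\equiv2(C-W)/\delta^2$. By (2), $\Lambda\le(2\ln2)\mathcal L$.

We bound the three terms of (7). The first is at least $\delta^2\|u\|^2/2$. The second is at least $\|y-v\|^2/2$, because $S''\ge1$ and $v=\langle y|k_i\rangle$. The third is bounded by (4). Since $v-u'$ is a function of $k_i$, it is orthogonal to $y-v$. Therefore
$$\Lambda\ge\|u\|^2+\frac{\|y-u'\|^2}{\bar t\,\delta^2}. \tag{14}$$

In this section we use the linear coordinates $\xi=u/\delta$ and $\xi'=u'/\delta$. We also set $L\equiv\|\xi\|$ and $X\equiv\bar t\Lambda$. Equation (6) implies $y-u=\delta m(1-uy)$, so that
$$\xi+m-\xi'=\frac{y-u'}{\delta}+muy.$$
Using $|y|\le1$, (14) and the Cauchy–Schwarz inequality, we obtain
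$$\|\xi+m-\xi'\|\le\frac{\|y-u'\|}{\delta}+\|u\|\le\sqrt{2X}. \tag{15}$$

If $L\le1/4$, the left side of (15) is at least $1-2L\ge1/2$. Then $X\ge1/8\ge\Phi/8$.

Now let $L>1/4$. By (6), we can couple $m$ to a fair coin $s$, independent of $k_{i-1}$, such that $P(s\ne m|k_{i-1})=\delta|u|/2$. Then
$$\|s-m\|^2=2\delta\langle|u|\rangle\le2\delta^2L\le8\|u\|^2.$$
Replacing $m$ by $s$ in (15), and using Cauchy–Schwarz again, gives
$$Q\le\Big(\frac{\|y-u'\|}{\delta}+(1+\sqrt8)\|u\|\Big)^2\le(\bar t+15)\Lambda\le16X. \tag{16}$$

Besides (13), there are two further lower bounds on $Q$. By Chebyshev's inequality, $I=[-2L,2L]$ has probability at least $3/4$, so the lemma applies with $\rho=3/(32L)$. In addition,
$$\sqrt Q\ge\|\xi+s\|-\|\xi'\|=\sqrt{L^2+1}-L\ge\frac1{1+2L}.$$
As $L>1/4$, these two facts give
$$Q\ge\frac{1}{64L\sqrt{2K}},\qquad Q\ge\frac1{36L^2}. \tag{17}$$

Finally, (14) gives $X\ge\theta L^2$. We combine this with (13), (16) and (17) to eliminate $L$:
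$$X\ge\frac{K^{-3/2}}{96\sqrt2},\qquad X^3\ge\theta L^2\frac{Q^2}{256}\ge\frac{\theta}{2^{21}K},\qquad X^2\ge\theta L^2\frac{Q}{16}\ge\frac{\theta}{576}.$$
In both cases $X\ge\Phi/136$. Since $272\ln2<200$, the lower bound in (11) follows.

### 5.3. Windows and counters

Inequality (15) also shows that two familiar memories miss the optimal order, whatever protocols they use. We fix $t$ and $K$ and let $\epsilon\to1/2$, so that $2C/\delta^2\to1$. Each outcome has conditional probability between $\epsilon$ and $1-\epsilon$. For both memories below, the distribution of $(k_{i-1},m_i)$ therefore tends to the uniform one, uniformly over protocols. Up to a factor tending to one, we may evaluate the mean square of $r=\xi+m_i-\xi'$ with independent fair outcomes.

A *saturating counter* has $k_i=k_{i-1}+m_i$, clipped to $\{1,\dots,K\}$. With probability $1/K$ the counter does not move, and then $r^2=1$. Hence
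$$\liminf_{\epsilon\to1/2}\mathcal L\ge\frac1{2\bar tK}.$$

A *window* stores the last $n$ outcomes, so $K=2^n$. Put $c_j=\langle\xi'm_{i-j}\rangle$ for $0\le j\le n$, and $c_{-1}=1$. Then $c_n=0$ and $\langle r\,m_{i-j}\rangle=c_{j-1}-c_j$. These $n+1$ coefficients sum to one, so Bessel's inequality gives $\langle r^2\rangle\ge1/(n+1)$. Hence
$$\liminf_{\epsilon\to1/2}\mathcal L\ge\frac1{2\bar t\,(1+\log_2K)}.$$

## 6. Conclusion

We have determined, up to constant factors, the optimal loss of the finite-time machine of [5] as a function of its memory size and measurement error. For weak measurements at fixed period, converting all but a small fraction $\mathcal L$ of the capacity takes of order $\mathcal L^{-2/3}$ states. A saturating counter needs at least order $1/\mathcal L$ states, and a window needs exponentially many in $1/\mathcal L$. The optimal order is reached without randomization and without approximating the posterior.

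We have not optimized the constants in (11), and they are far apart. The exact prefactor of the $K^{-3/2}$ law and its sharp dependence on $t$ for $t\to0$ remain open. The proofs also use the fact that the two outcomes shift the log-odds by equal and opposite amounts, so they do not cover asymmetric or continuous detectors.

## Appendix A. Loss of the steering machine

We write $h=b-a\ge0$ for the shift in one period.

**Size of the shifts.** Initially $a=R$. If $a\ge3$, every rule gives $b\ge4$, so the next value of $a$ is again at least $3$. Under rule 1 we have $8\le b^2-a^2<9$, and hence $b/2\le a\le b$. Since $h=(b^2-a^2)/(a+b)$,
$$\frac4b\le h\le\frac6b\le\frac32,\qquad b\le\sqrt{(\ell+1)^2+8}\le\ell+2. \tag{A1}$$
Under rules 2 and 3 we have $h\le1/\ell$.

Rule 2 and the measurements preserve integers. Every maximal run of rule 3 therefore directly follows a step of rule 1. During the run, each measurement changes $a$ by $\pm1$, and each step raises its fractional part to the next multiple of $1/\ell$. The run ends at the latest when $b$ is an integer. It thus has at most $\ell$ steps, with total shift at most one, and throughout it $b\le(\ell+2)+\ell+1\le3\ell$. In particular, the run never reaches the center $\xi=0$, and
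$$h>0\quad\Longrightarrow\quad|\xi|\ge R-3\ell\ge R/2. \tag{A2}$$

**Number of states.** Rule 2 produces at most $2R$ values of $\xi$. Under rule 1, $b^2$ is an integer between $17$ and $(\ell+1)^2+8$, which gives at most $2\ell^2$ values of $b$. Under rule 3, $b$ is a multiple of $1/\ell$ in $(\ell,3\ell]$, which gives at most $2\ell^2$ more. Counting both signs, $\xi$ takes at most $2R+8\ell^2$ values. The memory $\xi\pm1$ therefore takes at most $4R+16\ell^2$.

**Mean square shift.** By induction, $\tanh(\lambda\zeta)$ is the exact polarization given the whole history. The next outcome has conditional mean $\beta=\delta\tanh(\lambda\xi)$, and $\lambda R\le1$ implies $|\beta|\le\lambda^2R\le1/R$. We use two Lyapunov functions, with primes denoting the next period.

By (A2),
$$\langle\zeta'^2|\zeta\rangle-\zeta^2=1+2\beta\xi-(2|\xi|h+h^2)\le3-Rh.$$
The left side averages to zero, so
$$\langle h\rangle\le3/R. \tag{A3}$$

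Next, let $V(a)=a/\ell-1-\ln(a/\ell)$ for $a\le\ell$, and $V(a)=0$ for $a\ge\ell$. This function is convex and continuously differentiable. It satisfies $|V'(a)|\le1/a$ and $V'(a)\le1/\ell-1/a$, and $V''(a)\le1/a^2$ for $a\neq\ell$.

Under rule 1, convexity gives
$$V(b)-V(a)\le hV'(b)\le\frac h\ell-\frac hb.$$
Since $a'=b\pm1$ and $4\le b\le R$, Taylor's theorem and (A1) give
$$\langle V(a')|\zeta\rangle-V(b)\le\frac{|\beta|}{b}+\frac1{2(b-1)^2}\le\frac2{b^2}\le\frac{h}{2b}.$$
Adding these inequalities and using $1/b\ge h/6$, we find
$$\langle V(a')|\zeta\rangle-V(a)\le\frac h\ell-\frac{h^2}{12}. \tag{A4}$$
Under rules 2 and 3, both $a$ and $a'$ are at least $\ell$. The left side of (A4) then vanishes and the right side is nonnegative. Thus (A4) always holds, and averaging it with (A3) yields
$$\langle h^2\rangle\le\frac{12\langle h\rangle}{\ell}\le\frac{36}{R\ell}. \tag{A5}$$

**Loss.** The polarization changes by at most $\lambda h$ in one period. For $\lambda\le t/3$, the probability $p$ of the less likely state therefore obeys $0\le\dot p\le\lambda h/(2t)\le1/4$. Also $1/2\ge p\ge(1-\tanh1)/2>1/9$. The path is thus realizable, and (5) gives $\Sigma\le9\lambda^2h^2/(4t)$.

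The forgetting term in (7) vanishes because $y=v$. By (2), the first term is at most $C\lambda^2R^2$. Hence
$$C-W\le C\lambda^2R^2+\frac{81\lambda^2}{tR\ell}.$$
Since $\lambda\le1/R\le1/18$, we have $\lambda^2\le1.01\,\delta^2\le2.02\,C$. This proves (10).

If $h>0$, then $1-2p\ge\tanh(\lambda R/2)\ge0.45\lambda R$ by (A2), while $\dot p\le3\lambda/(4t)$. For $t\ge1$ we thus have $\dot p\le1-2p$, so only the less likely level is lifted.

## Appendix B. Choice of the parameters

Let $\Phi_0=144^{-3}$, and suppose first that $\Phi\ge\Phi_0\min\{1,t\}$. For $t\ge1$ we use (8). For $t<1$ we use the machine with $E_\tau=0$, which has $\mathcal L=1$. In both cases $\mathcal L_K\le5\Phi/(\Phi_0t)$.

Now suppose that $\Phi<\Phi_0\min\{1,t\}$. Then $\theta=\bar t\delta^2$ and $\delta\le\sqrt\theta\le\Phi$, so $\lambda\le2\delta\le t/3$. Set
$$R_0=\min\{K,\sqrt{\Phi/\theta}\},\qquad\ell_0=\min\{\sqrt K,R_0\},\qquad R=\lfloor R_0/8\rfloor,\qquad\ell=\lfloor\ell_0/48\rfloor.$$
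The definition of $\Phi$ gives $\sqrt K\ge\Phi^{-1/3}$ and $\sqrt{\Phi/\theta}\ge\Phi^{-1/2}$, so $\ell_0\ge144$. Consequently $\ell\ge3$, $R\ge6\ell$ and $4R+16\ell^2\le K$. The same definition gives
$$R_0\ell_0\ge\min\big\{K^{3/2},\sqrt{K\Phi/\theta},\Phi/\theta\big\}\ge1/\Phi.$$
Therefore
$$R\ell\ge\frac{R_0}{16}\cdot\frac{\ell_0}{96}\ge\frac1{1536\,\Phi},\qquad\lambda^2R^2\le\frac{4\delta^2\Phi}{64\,\theta}\le\frac{\Phi}{\bar t}\le1.$$
Inequality (10) applies and gives $\mathcal L_K\le(1+170\cdot1536)\Phi/t$. The upper bound in (11) thus holds with $c=5\cdot144^3$.

## Appendix C. Proof of the lemma

We replace the distribution function of $\xi$ by a Lipschitz envelope and work on the set where the two coincide. The use of such a contact set is borrowed from the parabolic maximum principle of Krylov and Tso [19, 20], although no result from there is needed.

**The envelope.** Let $F(z)=P(\xi\le z)$ and
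$$G(z)=\sup_{r\ge0}\,[F(z+r)-\rho r].$$
Then $G\ge F$, and $G$ is nondecreasing and $\rho$-Lipschitz. Let $\Omega=\{z:G(z)=F(z)\}$ and let $w$ be its indicator function. Between consecutive atoms, and to the left of the first, $G$ is the maximum of a constant and a line of slope $\rho$. To the right of the last atom, $G=F=1$. Hence
$$G'=\rho(1-w)\quad\text{almost everywhere}. \tag{C1}$$

Write $I=[z_0,z_1]$. For $z_0-1<z<z_0$, the hypothesis gives
$$G(z)\ge F(z_1)-\rho(z_1-z)>F(z)+P(\xi\in I)-\rho(1+|I|)\ge F(z).$$
Thus $w=0$ on $(z_0-1,z_0)$.

**Flux through the contact set.** Define
$$\tilde G(z)=\tfrac12[G(z+1)+G(z-1)],\qquad g=G-\tilde G.$$
By (C1),
$$g(z)=\frac\rho2\int_0^1[w(z+r)-w(z-r)]\,dr.$$
Let $B(z)$ be the area of the set of pairs $(z',z'')\in\Omega^2$ with $z'<z<z''<z'+1$. Multiply $g$ by $w$ and integrate over $(z_0,Z)$. Pairs with both points in this interval cancel, which leaves
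$$\int_{z_0}^Zwg\,dz=\frac\rho2\,[B(Z)-B(z_0)].$$
We have $B(z_0)=0$, because $w$ vanishes on $(z_0-1,z_0)$. For large $Z$ we have $B(Z)=1/2$, because $w=1$ beyond the last atom. With $g_+=\max\{g,0\}$, it follows that
$$\int_\Omega g_+\,dz\ge\frac\rho4. \tag{C2}$$

**Cost of this flux.** Put $Y=\xi+s$. Independence gives $P(Y\le z)\le\tilde G(z)$, and $\tilde G$ is $\rho$-Lipschitz. For $z\in\Omega$ and $r\ge0$ we therefore have
$$P(\xi'\le z,\ Y>z+r)\ge F(z)-\tilde G(z+r)\ge g(z)-\rho r. \tag{C3}$$

Let $D(z)$ be the distance from $z$ to the nearest atom at or to the left of $z$. Points of $\Omega$ with no such atom have $G=0$ and hence $g_+=0$, so we omit them. We use the identity
$$(Y-\xi')_+^2=\int\mathbf 1\{\xi'\le z<Y\}\,[(z-\xi')+(Y-z)]\,dz.$$
On the event in the integrand, $z-\xi'\ge D(z)$. By (C3) with $r=0$, the mean of the first term at $z\in\Omega$ is at least $D(z)g_+(z)$. The mean of the second term is the integral over $r\ge0$ of the probability in (C3), and is therefore at least $g_+(z)^2/(2\rho)$. Hence
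$$Q\ge\int_\Omega\Big(Dg_++\frac{g_+^2}{2\rho}\Big)dz. \tag{C4}$$

For any $\gamma>0$, completing the square gives
$$Dg_++\frac{g_+^2}{2\rho}\ge\gamma g_+-\frac\rho2(\gamma-D)_+^2.$$
Each atom contributes at most $\gamma^3/3$ to $\int(\gamma-D)_+^2\,dz$. With (C2) and (C4) we obtain
$$Q\ge\frac{\rho\gamma}4-\frac{\rho K\gamma^3}{6}.$$
The choice $\gamma=(2K)^{-1/2}$ gives (12). ∎
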